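# RATES OF CONVERGENCE TO NORMALITY IN THE ESTIMATION OF TAILS

Claude

*Autonomous unpublished manuscript*

We find the order of the error in the central limit theorem for the maximum-likelihood fit of a generalised Pareto distribution to $N$ excesses over a high threshold. The underlying distribution may be any member of a domain of attraction with shape parameter $k<\frac12$, and no second-order condition is imposed. We assume only that the expected number $\lambda_N$ of excesses beyond the endpoint of a population fit tends to zero, which is automatic for Pareto-type tails. Over convex sets, the distance from the law of the estimator to the nearest normal law then has the exact order of a truncated third moment, apart from one exceptional case, at $k=1/(4-\sqrt3)$, which we identify. For $k<\frac13$ the order is $N^{-1/2}+\lambda_N$, and an Edgeworth expansion holds if $\lambda_N=o(N^{-1/2})$. Under the conditions of Smith (1987) the order is $N^{-1/2}$, $N^{-1/2}\log N$ or $N^{1-1/(2k)}$, according as $k<\frac13$, $k=\frac13$ or $\frac13<k<\frac12$.

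*Key words and phrases.* Berry–Esseen bound, Edgeworth expansion, generalised Pareto distribution, nonregular maximum likelihood.

## 1. Introduction

Let $X$ have distribution function $F$ with upper endpoint $x_0\le\infty$, and let $F_u$ be the law of $X-u$ given $X>u$. The generalised Pareto distribution (GPD) has density
$$g(y;\sigma,k)=\sigma^{-1}(1-ky/\sigma)^{1/k-1},\qquad y>0,\quad ky<\sigma,$$
read as the exponential density when $k=0$. It approximates $F_u$ as $u\to x_0$ precisely when $F$ is attracted to one of the extreme value laws $\Phi_\alpha$, $\Lambda$, $\Psi_\alpha$. The corresponding values of $k$ are $-1/\alpha$, $0$, $1/\alpha$ [Pickands (1975)].

Smith (1987) studied the maximum-likelihood estimator $(\hat\sigma_N,\hat k_N)$ based on $N$ excesses over a threshold $u_N$. His Theorem 3.2, with its counterparts for $\Psi_\alpha$ and $\Lambda$, shows that for $k<\frac12$ and suitable scale constants $\theta_N$,
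$$N^{1/2}\begin{bmatrix}\hat\sigma_N/\theta_N-1\\ \hat k_N-k\end{bmatrix}\to_d\mathscr N(\mathbf m,M^{-1}),\qquad M^{-1}=(1-k)\begin{bmatrix}2&1\\1&1-k\end{bmatrix}.\tag{1.1}$$
He assumes a second-order condition on $F$, and thresholds so high that the bias is $O(N^{-1/2})$. We consider two questions which (1.1) leaves open.

PROBLEM 1. *The size of the error.* How accurate is the normal approximation, and how much must be assumed about $F$ and $u_N$ to obtain that accuracy?

PROBLEM 2. *The best norming.* What is the smallest error that can be reached with any choice of mean and covariance matrix?

Later work has extended (1.1) as a limit theorem. Drees, Ferreira and de Haan (2004) treated all $k<\frac12$ under a single second-order condition. Zhou (2009, 2010) proved consistency for $k<1$ under the domain of attraction condition alone, and normality for $\frac12\le k<1$ under a second-order condition. Dombry, Padoan and Rizzelli (2023) considered the global maximiser, again under a second-order condition. Farkas, Heranval, Lopez and Thomas (2021) gave deviation inequalities for GPD fits. Belzile and Davison (2026) review the subject and note that the normal approximation can be poor in small samples. We know of no result that determines the order of its error.

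Edgeworth expansions are available for Hill's estimator [Cheng and Pan (1998), Haeusler and Segers (2007)]. There are also general bounds and expansions for $M$-estimators [Pfanzagl (1973), Bhattacharya and Ghosh (1978), Shao and Zhang (2022)]. These need moment bounds on the derivatives of the criterion in a fixed neighbourhood of the parameter. Such bounds hold for $k<0$, but fail for $k\ge0$, where the support moves with the parameter.

We answer both questions for $k<\frac12$, outside one exceptional case, without a second-order condition. For $\Phi_\alpha$ the thresholds are unrestricted, so both extra hypotheses of Smith's Theorem 3.2 are removed and its conclusion becomes an expansion with error $o(N^{-1/2})$. For the other two laws there is one condition on the thresholds, weaker than his. The rate changes at $k=\frac13$, where the formal bias formula of Giles, Feng and Godwin (2016) has a pole.

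Several ideas are borrowed. Truncated moments describe exact rates of convergence for sums of independent variables [Hall (1982)]. Centring at a population fit, with a sandwich covariance matrix, is standard for misspecified models [White (1982)]. The parameter $k/\sigma$ is used by Davison (1984) and Grimshaw (1993). Our formula for the density of the estimator is a smoothed version of that of Skovgaard (1990).

The results are stated in Section 2, and Section 3 contains preliminary lemmas. In Section 4 we expand the law of the estimator when no observation is close to the fitted endpoint. This suffices for $k<\frac13$ (Section 5). For $k\ge\frac13$ the nonlinear effect of one such observation must be added (Section 6). Section 7 gives applications and Section 8 some remaining questions.

## 2. Estimation using the GPD

Throughout, $F$ is in a domain of attraction with $k<\frac12$, the thresholds $u_N<x_0$ tend to $x_0$, and $Y,Y_1,\dots,Y_N$ are i.i.d. from $F_{u_N}$. As in Smith (1987), we condition on $N$ and $u_N$.

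Fix a compact interval $\mathscr K\subset(-\infty,1)$ with $k$ in its interior. The *fit* of a law $Q$ on $(0,\infty)$ is the maximiser of $\int\log g(y;\sigma,\kappa)\,dQ(y)$ over $\sigma>0$, $\kappa\in\mathscr K$. Let $(\hat\sigma_N,\hat k_N)$ be the fit of the empirical law. By Lemma 3.2 it agrees, with probability tending to 1, with any consistent solution of the likelihood equations.

Let $y_N$ be the $(1-1/N)$-quantile of $Y$, and let $(\sigma_N,k_N)$ be the fit of the law of $\min(Y,y_N)$. The cap prevents the unobserved part of the tail from dictating the fitted support. With $1/0=\infty$, put
$$\lambda_N=NP(k_NY\ge\sigma_N),\qquad \delta_N=NE\min\left\{1,\left[\frac{Y}{N^{1/2}(\sigma_N-k_NY)_+}\right]^3\right\}.$$

For a signed measure $\mu$ on $\mathbb R^2$, let $\|\mu\|$ be the supremum of $|\mu(C)|$ over convex Borel sets $C$. We identify densities with measures and write $\mathscr L$ for the law of a random vector. Define
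$$D_N=\inf\{\|\mathscr L(\hat\sigma_N,\hat k_N)-\Gamma\|:\ \Gamma\text{ is a bivariate normal law}\}.$$
The symbol $\asymp$ means that the ratio of the two sides is eventually bounded away from $0$ and $\infty$.

**THEOREM 2.1.** *Suppose $\lambda_N\to0$, as is always the case when $k<0$. Then $\delta_N\to0$, and the following hold.*

(i) *There are normal laws $\Gamma_N\to\mathscr N(\mathbf 0,M^{-1})$ such that*
$$\big\|\mathscr L\{N^{1/2}(\hat\sigma_N/\sigma_N-1,\ \hat k_N-k_N)\}-\Gamma_N\big\|=O(\delta_N).$$

(ii) *$D_N\asymp\delta_N$, unless*
$$k=\frac1{4-\sqrt3}\quad\text{and}\quad\limsup N^{1/2}\{1-k_N(x_0-u_N)/\sigma_N\}=+\infty.\tag{2.1}$$
*If (2.1) holds, then $\liminf D_N/\delta_N=0$.*

(iii) *If $k<\frac13$, then $\delta_N\asymp N^{-1/2}+\lambda_N$.*

An expansion needs a finer centring. In Section 4 we remove a small upper fraction of the law of $Y$, and define $(\sigma_N^*,k_N^*)$ as the solution near $(\sigma_N,k_N)$ of the population likelihood equations for the trimmed law. Let $\Sigma_N^*$ be the corresponding sandwich covariance matrix for $(\sigma/\sigma_N^*,\kappa)$.

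**THEOREM 2.2.** *Suppose $k<\frac13$ and $\lambda_N=o(N^{-1/2})$. Then $\Sigma_N^*\to M^{-1}$ and*
$$\big\|\mathscr L\{N^{1/2}(\hat\sigma_N/\sigma_N^*-1,\ \hat k_N-k_N^*)\}-\varphi_{\Sigma_N^*}(1+N^{-1/2}\Pi)\big\|=o(N^{-1/2}).$$
*Here $\varphi_\Sigma$ is the $\mathscr N(\mathbf 0,\Sigma)$ density and $\Pi$ is an odd polynomial of degree three depending only on $k$. For $k<0$ this holds for every sequence $u_N\to\infty$, and $\sigma_N^*,k_N^*,\Sigma_N^*$ may be computed from $F_{u_N}$ without trimming.*

REMARK. No smoothness of $F$ is assumed; it may be discrete.

To compare with (1.1), say that $L$ satisfies SR, with remainder $\psi(x)\to0$, if one of Smith's two conditions holds:

SR1. $L(tx)/L(x)=1+O(\psi(x))$ for each $t>0$, with $\psi$ nonincreasing.

SR2. $\{L(tx)/L(x)-1\}/\psi(x)$ has a finite limit for each $t>0$, with $\psi$ regularly varying.

**COROLLARY 2.3.** (a) *Let $k=-1/\alpha$. Suppose $L(x)=x^\alpha\{1-F(x)\}$ satisfies SR and $\psi(u_N)=O(N^{-1/2})$. Then $\mathbf m_N=N^{1/2}(\alpha\sigma_N^*/u_N-1,\ k_N^*-k)$ is bounded. For each fixed $\mathbf m$,*
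$$\big\|\mathscr L\{N^{1/2}(\alpha\hat\sigma_N/u_N-1,\ \hat k_N-k)\}-\mathscr N(\mathbf m,M^{-1})\big\|\asymp N^{-1/2}+|\mathbf m_N-\mathbf m|.$$

(b) *Let $k=1/\alpha$ with $\alpha>2$. Suppose $L(x)=x^\alpha\{1-F(x_0-1/x)\}$ satisfies SR and $\psi(1/(x_0-u_N))=O(N^{-1/2})$. Then*
$$D_N\asymp\begin{cases}N^{-1/2},&\alpha>3,\\ N^{-1/2}\log N,&\alpha=3,\\ N^{1-\alpha/2},&2<\alpha<3.\end{cases}$$

(c) *Let $k=0$, and let $Y/\theta_N$ tend in law to the unit exponential. If its first two moments are $1+O(N^{-\beta})$ and $2+O(N^{-\beta})$ for some $\beta>0$, then $D_N\asymp N^{-1/2}$.*

Part (a) gives the exact order of the error in Smith's Theorem 3.2. Parts (b) and (c) cover the hypotheses of his Theorem 5.1 and of his Theorems 9.3 and 9.4.

## 3. Technical preliminaries

Below, $C$ and $c$ are positive constants which may change from line to line, and inequalities are asserted for large $N$. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$.

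By scale equivariance we may divide $Y$ by a constant $\theta_N$ so that it converges in law to $G$, the GPD with parameters $(1,k)$. We take $\theta_N=u_N/\alpha$ if $k<0$ and $\theta_N=(x_0-u_N)/\alpha$ if $k>0$. Then $kY<1$.

Put $\tau=\kappa/\sigma$ and, for $\tau y<1$,
$$h_\tau(y)=-\tau^{-1}\log(1-\tau y),\qquad\omega_\tau(y)=y/(1-\tau y).$$
Primes denote derivatives in $\tau$. We have $\log g=-\log\sigma-(\sigma^{-1}-\tau)h_\tau(y)$. With $S(\tau)=\int h_\tau\,dQ$, the likelihood equations for a law $Q$ are therefore
$$S(\tau)=\sigma,\qquad S'(\tau)=R(\tau,\sigma):=\sigma^2/(1-\tau\sigma).\tag{3.1}$$
Eliminating $\sigma$ gives $A(\tau)=0$, where $A(\tau)=S'(\tau)-R(\tau,S(\tau))$. The Appendix lists the elementary facts we need. In particular, for $Q=G$ and $\tau=k$,
$$S=1,\qquad S'=\frac1{1-k},\qquad A'=\frac1{(1-k)v^2},\qquad\text{where }v=(1-k)(1-2k)^{1/2}.$$

Write $Y_i=q_N(V_i)$, where the $V_i$ are uniform on $(0,1)$ and $q_N(s)$ is the $(1-s)$-quantile of $Y$. Then $q_N(s)\to(1-s^k)/k$. If $F^*(t)$ is the $(1-1/t)$-quantile of $F$, then $F^*(2t)-F^*(t)$ is regularly varying with index $-k$. Potter's bounds [de Haan and Ferreira (2006), Theorem 1.1.6 and Appendix B] give, for each $\varepsilon>0$,
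$$cs^{k+\varepsilon}\le q_N(s/2)-q_N(s)\le Cs^{k-\varepsilon},\qquad0<s<1.$$
Summing over dyadic $s$ gives $q_N(s)\le Cs^{\min(k,0)-\varepsilon}$. Hence, for $k\ge0$ and each $\varepsilon>0$,
$$1/q_N(s)-1/q_N(s/2)\ge cs^{k+\varepsilon},\qquad 0<s<1.\tag{3.2}$$

**LEMMA 3.1.** (a) *Let $k\ge0$, $\beta,\gamma>0$ and $\gamma k<\beta$. For large $N$ and all real $t$,*
$$P\{(t+N^{-\beta})Y\ge1\}\le4P(tY\ge1)+N^{-\gamma}.$$

(b) *Let $t_N\to k$, $j\ge0$ and $\varepsilon>0$. For $\tau\le t_N$ and $s>2P(t_NY\ge1)$,*
$$\omega_\tau(q_N(s))\le Cs^{-k_+-\varepsilon},\qquad h_\tau^{(j)}(q_N(s))\le Cs^{-jk_+-\varepsilon}.$$

PROOF. (a) Let $s$ be the probability on the left, and suppose $s>N^{-\gamma}$. Then $1/q_N(s/2)\le t+N^{-\beta}$. By (3.2), $1/q_N(s/4)\le t$, so $P(tY\ge1)\ge s/4$.

(b) For $k\ge0$ we have $1/q_N(s/2)>t_N$, so (3.2) gives the first bound. For $k<0$, $\omega_\tau$ is bounded. In both cases the second bound follows from (A.2). □

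**LEMMA 3.2.** *Let $Q_N$ be laws on $(0,\infty)$ converging weakly to $G$, with $\int\log^2(1+y)\,dQ_N$ bounded. Suppose each $Q_N$ has bounded support, on which $ky<1$, and an atom at its upper endpoint. Call a sequence $t_N\to k$ admissible if $t_Ny<1$ on the support of $Q_N$, $S(t_N)\to1$ and $S'(t_N)\to1/(1-k)$.*

(a) *Between any two admissible sequences, $A'\ge c$ for large $N$.*

(b) *For large $N$ the fit of $Q_N$ exists, is unique and solves (3.1). It converges to $(1,k)$. Any admissible sequence of zeros of $A$ eventually equals the fitted value of $\tau$.*

PROOF. (a) By monotonicity, $S$ and $S'$ converge uniformly between the two sequences. By Fatou's lemma, the lower limit of $S''$ along any sequence tending to $k$ is at least its value for $G$ at $k$. Now use $A'=S''-R_\tau-R_\sigma S'$.

(b) Take $\kappa<k$ in $\mathscr K$. By uniform integrability, the criterion at $(1,\kappa)$ tends to $-(1-\kappa)\int h_\kappa\,dG\ge-(1-\kappa)$. The lower limit of its supremum is thus at least
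$$-(1-k)=\int\log g(y;1,k)\,dG.$$

For small $\varepsilon>0$ we have $(1-\kappa)/(1-\kappa z)\ge(1+\varepsilon)/z$ whenever $z\ge4$, $\kappa z<1$ and $\kappa\in\mathscr K$. Integrating,
$$\log g(y;\sigma,\kappa)\le-\log\sigma-(1+\varepsilon)\log^+(y/4\sigma).$$
Choose $y^*>0$ with $(1+\varepsilon)\{1-G(y^*)\}>1$. The bound then shows that the criterion tends to $-\infty$ as $\sigma\to0$ or $\infty$, uniformly in $\kappa$ and large $N$. We may therefore restrict attention to a fixed compact set of parameters.

On that set $g$, extended by zero, is bounded and jointly continuous. So maximisers exist. By Fatou's lemma, each of their limit points satisfies $\int\log g(y;\sigma,\kappa)\,dG\ge-(1-k)$, and the information inequality forces it to be $(1,k)$.

Because of the atom, $\tau y<1$ throughout the support at a maximiser. Thus (3.1) holds there, and the fitted values of $\tau$ are admissible. The remaining assertions follow from (a). □

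The lemma applies to the law of $\min(Y,y_N)$. Hence $\sigma_N\to1$ and $\tau_N:=k_N/\sigma_N\to k$. In particular, $\lambda_N=0$ eventually if $k<0$.

Call a sample *regular* if its empirical distribution function is within $N^{-1/4}$ of that of $Y$ and its average of $\log^2(1+Y_i)$ is below a large fixed constant. All moments of $\log(1+Y)$ are bounded. By the Dvoretzky–Kiefer–Wolfowitz and Rosenthal inequalities, irregular samples have negligible probability. Lemma 3.2 applies to every sequence of regular samples, so its conclusions hold uniformly over them.

## 4. An expansion for trimmed samples

In Sections 4–6 we assume $\lambda_N\to0$.

**4.1. Trimming.** Put $\ell=\log N$ and $b=\exp(\ell^{1/2})$. Thus $b$ grows faster than any power of $\ell$ and more slowly than any power of $N$. Define
$$\eta=\eta(Y)=N^{1/2}(1/Y-\tau_N)/v.$$
Then $\lambda_N=NP(\eta\le0)$ and $\delta_N\asymp NE\min(1,\eta_+^{-3})$. Clearly $\delta_N\ge\lambda_N$ and $\delta_N\ge cN^{-1/2}$.

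Let $\pi_N=2NP(\eta\le b)+N^{-1}$. Call $Y_i$ *large* if $V_i\le\pi_N/N$, and *ordinary* otherwise. Ordinary observations have $\eta>b$. If $\gamma>0$ and $\gamma k_+<\frac12$, then
$$\pi_N\le8NP(\eta\le-b)+2N^{1-\gamma}+N^{-1}.\tag{4.1}$$
This is trivial for $k<0$ and otherwise follows from Lemma 3.1(a). So $\pi_N\le8\lambda_N+N^{-c}$. Also $\pi_N\le Cb^3\delta_N$. Treating separately the cases $\pi_N\le16\lambda_N$ and $\pi_N\le2N^{-c}$, we obtain
$$\pi_N^2+\pi_NN^{-c}=o(\delta_N)\qquad\text{for every }c>0.\tag{4.2}$$

Let $E_*$ denote expectation for an ordinary observation. Put $H=1+N^{1/2}/\eta$ if $k>0$, and $H=V^{-1/10}$ if $k\le0$. Apply (A.2) and Lemma 3.1(b) with $t_N=\tau_N+vbN^{-1/2}$. For ordinary observations and $|\tau-\tau_N|\le2v\ell N^{-1/2}$, this gives
$$h_\tau\le CH,\quad h_\tau^{(j)}\le CH^j\ \ (1\le j\le4),\quad H\le CN^{1/2}/b,\quad E_*H^{2+c}\le C.\tag{4.3}$$
If $k<\frac13$, then $E_*H^{3+c}\le C$ as well. Setting $\rho=N^{-1/2}E_*H^3$, we deduce
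$$N^{-1/2}\le\rho\le C\delta_N,\quad\rho\le N^{-c},\quad N^{-1}E_*H^4\le C\rho/b,\quad\delta_N\le C(\rho+\pi_N).\tag{4.4}$$
Thus $\delta_N\to0$. If $k<\frac13$, then $\rho\asymp N^{-1/2}$ and we may take $\gamma>\frac32$ in (4.1). This proves Theorem 2.1(iii).

**4.2. Local coordinates.** Let $s(\tau)=E_*h_\tau$, and let $\Omega(\tau)$ be the covariance matrix of $(h_\tau,h_\tau')$ under $E_*$. By dominated convergence, $s,s',s''$ and $\Omega$ tend to their values for $G$ at $k$, uniformly on the above range of $\tau$.

Since $\pi_N<1$, Lemma 3.1(b) shows that $s(\tau_N)$ and $s'(\tau_N)$ differ from their values for $\min(Y,y_N)$ by $O(N^{k_+-1+\varepsilon})=o(N^{-1/2})$. Since $A'$ has a positive limit, (3.1) for the trimmed law has a unique solution in this range, and it satisfies
$$(\tau^*,\sigma^*)=(\tau_N,\sigma_N)+o(N^{-1/2}).$$
We set $\sigma_N^*=\sigma^*$ and $k_N^*=\tau^*\sigma^*$.

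Introduce coordinates $z=(x,w)$ by
$$x=\frac{N^{1/2}(\kappa-\tau^*\sigma)}{v\sigma^*},\qquad w=N^{1/2}(\sigma-\sigma^*)-\frac{vx}{1-k}.$$
They are affine in $(\sigma,\kappa)$, so they preserve convex sets and normal laws. Note that $\tau=\tau^*+(\sigma^*/\sigma)vxN^{-1/2}$. Let $T=(T_1,T_2)$ be the estimator in these coordinates.

Put
$$\mathbf U=N^{1/2}\big(\sigma-s(\tau),\ R(\tau,\sigma)-s'(\tau)\big).$$
Let $B$ be the derivative of $\mathbf U$ in $z$ at $0$, and let $\Sigma=B^{-1}\Omega(\tau^*)B^{-T}$. This is the sandwich matrix in the coordinates $z$, because $(h_\tau-\sigma,h_\tau'-R)$ is a nonsingular linear transform of the score. By (A.4) and (A.5), with $R_\sigma$ evaluated at $(k,1)$,
$$Bz\to\Big(w,\ R_\sigma w-\frac{x}{(1-k)v}\Big),\qquad\Sigma\to I,\tag{4.5}$$
$$\mathbf g:=\Omega(\tau^*)^{-1}Bz\to\big(w+(1-k)vR_\sigma x,\ -(1-k)vx\big).\tag{4.6}$$

The linear map from $z$ to $N^{1/2}(\sigma/\sigma^*-1,\kappa-k_N^*)$ converges to
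$$z\mapsto w(1,k)+(1-2k)^{1/2}x(1,1),$$
which carries $\mathscr N(\mathbf 0,I)$ to $\mathscr N(\mathbf 0,M^{-1})$. It therefore suffices to study $T$. When $k>0$ we write
$$a=\alpha-1,\qquad\chi=a-a^2+a^3/6.$$

**PROPOSITION 4.1.** *Conditionally on all $N$ observations being ordinary,*
$$\|\mathscr L(T)-\varphi_\Sigma(1+\Pi_N)\|=o(\rho),$$
*where $\Pi_N$ is an odd polynomial of degree at most three with coefficients $O(\rho)$. Moreover:*

(a) *The coefficient of $w^3$ is $\frac13N^{-1/2}+o(\rho)$.*

(b) *If $k>0$, the cubic part is $-\chi NE_*(\eta^{-3})x^3$, up to coefficients $O(N^{-1/2})+o(\rho)$.*

(c) *If $k<\frac13$, then $N^{1/2}\Pi_N$ has a limit depending only on $k$.*

PROOF. *Step 1: perturbed equations.* Let
$$\xi_i(\tau)=N^{-1/2}\big(h_\tau(Y_i)-s(\tau),\ h'_\tau(Y_i)-s'(\tau)\big),\qquad\mathbf Z(\tau)=\sum\xi_i(\tau).$$
The likelihood equations read $\mathbf U=\mathbf Z(\tau)$. Let $I_N$ be the interval $|\tau-\tau^*|\le v\ell N^{-1/2}$, and let $S$ refer to the empirical law.

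Since $|\xi_i|\le C/b$, Bernstein's inequality shows that, outside an event of negligible probability, $|\mathbf Z|\le\ell^{3/4}$ at both ends of $I_N$ and the sample is regular. We work on this good event. By monotonicity, $S$ and $S'$ are within $C\ell N^{-1/2}$ of $s(\tau^*)$ and $s'(\tau^*)$ throughout $I_N$.

For $|\mathbf e|\le1$, consider the equations $\mathbf U=\mathbf Z(\tau)+\mathbf e$, that is,
$$\sigma=S(\tau)+N^{-1/2}e_1,\qquad S'(\tau)+N^{-1/2}e_2-R(\tau,S(\tau)+N^{-1/2}e_1)=0.$$
The last expression has opposite signs at the ends of $I_N$. Its derivative is
$$J=S''-R_\tau-R_\sigma S'=N^{-1}\sum J_i,\qquad J_i=h_\tau''(Y_i)-R_\tau-R_\sigma h'_\tau(Y_i),$$
and $J\ge c$ as in Lemma 3.2(a). There is thus a unique solution with $\tau\in I_N$, and it lies in the box
$$\mathscr B=\{\tau\in I_N,\ |\sigma-\sigma^*|\le\ell^2N^{-1/2}\}.$$
Its coordinates $T(\mathbf e)$ satisfy $|T(\mathbf e)-T(\mathbf 0)|\le C|\mathbf e|$, and $T(\mathbf 0)=T$ by Lemma 3.2(b).

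Let $\zeta$ be independent of the sample, with a symmetric Schwartz density $f$ whose Fourier transform $\hat f$ vanishes outside the unit disc. Fix $\varepsilon\in(0,1)$. Take $\mathbf e=\varepsilon N^{-1/2}\zeta$, with density $f_N$, and put $\tilde T=T(\mathbf e)$. This is defined outside an event of negligible probability.

The map $z\mapsto\mathbf U-\mathbf Z(\tau)$ has Jacobian $(v\sigma^*/\sigma)J$. Changing variables for a fixed sample and then averaging, we find that on $\mathscr B$ the density of $\tilde T$ is
$$(v\sigma^*/\sigma)\,E\{Jf_N(\mathbf U-\mathbf Z(\tau))\},\tag{4.7}$$
up to a negligible error. Here we have dropped the restrictions to the good event and to $|\mathbf e|\le1$. This is allowed because $J$ and $f_N$ are bounded by powers of $N$, and $f_N$ is negligible outside the unit disc.

*Step 2: Fourier inversion.* In (4.7) the parameter is fixed, so only sums of independent variables appear. The expectation equals
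$$(2\pi)^{-2}\int e^{-it\cdot\mathbf U}E_*(J_1e^{it\cdot\xi_1})\,(E_*e^{it\cdot\xi_1})^{N-1}\hat f(\varepsilon N^{-1/2}t)\,dt.$$

The vector $N^{1/2}\xi_1$ has bounded moments of order $2+c$. It converges in law, uniformly on $I_N$, to a vector all of whose nonzero linear combinations have continuous laws (see the Appendix). Using Taylor's formula near the origin, and locally uniform convergence of characteristic functions elsewhere, we get
$$|E_*e^{it\cdot\xi_1}|\le\exp(-c_\varepsilon|t|^2/N),\qquad|t|\le N^{1/2}/\varepsilon.$$
The range $|t|>\ell$ is therefore negligible. For $|t|\le\ell$, (4.3) and (4.4) give
$$E_*(J_1e^{it\cdot\xi_1})=E_*J_1+it\cdot E_*(J_1\xi_1)+O(|t|^2\rho/b),$$
$$(E_*e^{it\cdot\xi_1})^{N-1}=e^{-t^T\Omega(\tau)t/2}\{1+\tfrac16NE_*(it\cdot\xi_1)^3+O((1+|t|^6)\rho/b)\}.$$
Also $E_*(J_1\xi_1)=O(\rho)$, and the factor $\hat f$ is $1+O(|t|^2/N)$. The expectation in (4.7) is thus, uniformly on $\mathscr B$,
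$$\varphi_{\Omega(\tau)}(\mathbf U)\big[\{1+\mathscr H(\mathbf U)\}E_*J_1+E_*(J_1\xi_1)\cdot\Omega(\tau)^{-1}\mathbf U\big]+O(\rho/b).\tag{4.8}$$
Here $\mathscr H$ is the usual odd Hermite polynomial, with cubic part $\frac16NE_*(\xi_1\cdot\Omega(\tau)^{-1}\mathbf U)^3$.

*Step 3: expansion in $z$.* By (4.3) and (4.4), $s'''$ and $\Omega'$ are $O(N^{1/2}\rho)$, while $s''''$ and $\Omega''$ are $O(N\rho/b)$. On $\mathscr B$ we therefore have
$$\mathbf U=Bz+\mathbf U_2(z)+O(\ell^C\rho/b),\qquad\Omega(\tau)=\Omega(\tau^*)+\Omega_1(z)+O(\ell^C\rho/b),$$
where $\mathbf U_2$ is quadratic, $\Omega_1$ is linear, and both have coefficients $O(\rho)$.

To the same accuracy, $(v\sigma^*/\sigma)E_*J_1$ is $|\det B|$ plus a linear form with coefficients $O(\rho)$. Likewise $E_*(J_1\xi_1)$ and the coefficients of $\mathscr H$ may be replaced by their values at $z=0$. Substitution in (4.8) turns (4.7) into
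$$\varphi_\Sigma(z)\{1+\Pi_N(z)\}+O(\ell^C\rho/b),$$
where $\Pi_N$ is a linear form plus the cubic form
$$-\mathbf g\cdot\mathbf U_2(z)+\tfrac12\mathbf g^T\Omega_1(z)\mathbf g+\tfrac16NE_*\{\mathbf g\cdot\xi_1(\tau^*)\}^3.\tag{4.9}$$
In the coordinates $z$, the box has area $O(\ell^3)$ and contains the disc $|z|\le\ell/2$. So $\mathscr L(\tilde T)$ is within $o(\rho)$ of $\varphi_\Sigma(1+\Pi_N)$ in total variation.

*Step 4: removing the perturbation.* A fixed nonsingular normal law gives mass $O(r)$ to the $r$-neighbourhood $\partial^r$ of the boundary of a convex set, uniformly in the set [Bhattacharya and Ranga Rao (1976), Section 3]. The same is then true of $\varphi_\Sigma|1+\Pi_N|$.

Choose $r_0$ with $P(|\zeta|\le r_0)\ge\frac12$. Since $T$ and $\zeta$ are independent,
$$P(T\in\partial^r)\le2P\big(\tilde T\in\partial^{\,r+C\varepsilon r_0N^{-1/2}}\big)+o(\rho)\le C(r+\varepsilon N^{-1/2})+o(\rho),$$
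uniformly in $r$. Take $r=C\varepsilon N^{-1/2}|\zeta|$ and average over $\zeta$. This gives $\|\mathscr L(T)-\mathscr L(\tilde T)\|\le C\varepsilon\rho+o(\rho)$. Neither $C$ nor $\Pi_N$ depends on $\varepsilon$, so the expansion follows.

*Step 5: the coefficients.* On the line $x=0$, $\Omega_1$ and the first component of $\mathbf U_2$ vanish, and $\mathbf g\to(w,0)$. The third central moment of $h_{\tau^*}$ tends to that of the unit exponential, which is 2. Hence (4.9) gives (a).

For (b), put $\mu=NE_*\eta^{-3}$. Use (A.3), together with $\omega_{\tau^*}=\{1+o(1)\}N^{1/2}/(v\eta)$, $h_{\tau^*}\le C(1+\log H)$ and $E_*H^{2+c}\le C$. Up to $O(N^{-1/2})+o(\rho)$, the only quantities contributing to (4.9) are
$$(\mathbf U_2)_2=-\frac{\mu x^2}{kv},\qquad(\Omega_1)_{22}=\frac{2\mu x}{(kv)^2},\qquad NE_*(\xi_1)_2^3=\frac{\mu}{(kv)^3}.$$
By (4.6), the second component of $\mathbf g$ tends to $-akvx$. So (4.9) becomes $(-a+a^2-a^3/6)\mu x^3$, as claimed.

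Finally, the coefficients of $N^{1/2}\Pi_N$ are continuous functions of $(\tau^*,\sigma^*)$ and of expectations of quantities bounded by $CH^3$. For $k<\frac13$ these converge to their values under $G$, which proves (c). □

## 5. Limit laws $\Phi_\alpha$, $\Lambda$ and $\Psi_\alpha$, $\alpha>3$

All our lower bounds use the following lemma, in which $\varphi=\varphi_I$.

**LEMMA 5.1.** *Suppose $\|\mathscr L(T)-\Gamma_N\|=O(\delta_N)$ for normal laws $\Gamma_N\to\mathscr N(\mathbf 0,I)$, and $D_N=o(\delta_N)$ along a subsequence. Then, along a further subsequence,*
$$\|\delta_N^{-1}\{\mathscr L(T)-\Gamma_N\}-p\varphi\|\to0,$$
*where $p$ is a polynomial of degree at most two with $\int p\varphi=0$.*

PROOF. Take normal laws $\Gamma_N'$ within $o(\delta_N)$ of $\mathscr L(T)$. Then $\|\Gamma'_N-\Gamma_N\|=O(\delta_N)$. Comparing two parallel half-planes in each of three directions shows that the means and covariances differ by $O(\delta_N)$. Pass to a subsequence on which these differences, divided by $\delta_N$, converge, and expand the normal density in its parameters. □

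PROOF OF THEOREMS 2.1 AND 2.2 FOR $k<\frac13$. The probability that some observation is large is at most $\pi_N$. Hence
$$\|\mathscr L(T)-\varphi_\Sigma(1+\Pi_N)\|\le\pi_N+o(N^{-1/2}),\tag{5.1}$$
and $\pi_N\le8\lambda_N+o(N^{-1/2})$ by (4.1). This gives Theorem 2.1(i), with $\Gamma_N=\varphi_\Sigma$ in the coordinates $z$. Together with Proposition 4.1(a) and (c), it gives Theorem 2.2.

When $k<0$ the trimmed fraction is $N^{-2}$. By Lemma 3.1(b), restoring it changes the relevant moments, and hence $\sigma_N^*,k_N^*,\Sigma_N^*$, by $O(N^{-2+\varepsilon})$. This does not affect the expansion.

For the lower bound, suppose $D_N=o(\delta_N)$ along a subsequence. Lemma 5.1 gives $P(T_1\le-b/3)=o(\delta_N)$. The fitted $\tau$ is less than every $1/Y_i$, so a regular sample containing an observation with $\eta\le-b$ has $T_1\le-b/3$. It follows that $NP(\eta\le-b)=o(\delta_N)$.

By (4.1) and (4.4), we now have $\pi_N=o(\delta_N)$ and $\delta_N\asymp N^{-1/2}$. Then (5.1) shows that $p=\lim\Pi_N/\delta_N$. This polynomial has a nonzero term in $w^3$, contrary to Lemma 5.1. □

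## 6. Limit law $\Psi_\alpha$, $2<\alpha\le3$

Here $1<a\le2$. It is convenient to redefine $\eta$ with $\tau^*$ in place of $\tau_N$, keeping the same division into large and ordinary observations. This shifts $\eta$ by a constant which is $o(1)$, so still $\delta_N\asymp NE\min(1,\eta_+^{-3})$.

Put $\mathbf a=(a_1,a_2)=-B^{-1}(0,1/(\tau^*v))$. By (4.5), $\mathbf a\to(a,0)$. The map
$$z\mapsto t=z+\mathbf a/(\eta-x)\tag{6.1}$$
is a bijection from $\{x<\eta\}$ onto $\mathbb R^2$. Its inverse is Lipschitz, uniformly in $\eta$, because $dt_1/dx\ge1$ and $z=t-\mathbf a(t_1-x)/a_1$. The inverse carries $\varphi_\Sigma$ to the density
$$\varphi^\eta(z)=\varphi_\Sigma\Big(z+\frac{\mathbf a}{\eta-x}\Big)\Big\{1+\frac{a_1}{(\eta-x)^2}\Big\},\qquad x<\eta.$$

Fix $K>0$. If $\eta\ge-K$, then $1/(\eta-x)\le C(1+|t|)$: either $\eta-x\ge1$, or $x>-K-1$ and $a_1/(\eta-x)=t_1-x$. Consequently
$$\varphi^\eta(z)\le Ce^{-c|z|^2},\qquad\eta\ge-K.\tag{6.2}$$

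**LEMMA 6.1.** *Let $\mu_y$ be the law of $T$ for a sample consisting of $N-1$ ordinary observations and a fixed point $y<1/k$. Then $\|\mu_y-\varphi^{\eta(y)}\|=O(N^{-c})$, uniformly over $\eta(y)\ge-K$.*

PROOF. Let $\mathbf Z$ be the sum of the $\xi_i$ over the ordinary observations. Integrating its derivative gives
$$E\sup_{I_N}|\mathbf Z(\tau)-\mathbf Z(\tau^*)|\le C\ell N^{-1/2}(E_*H^4)^{1/2}=O(N^{-c}).$$

We use Yurinskii's coupling [Pollard (2002), Chapter 10]. If independent centred vectors in $\mathbb R^2$ have third absolute moments summing to $\beta$, their sum can be coupled to a normal vector with the same covariance so that the distance exceeds $3r$ with probability at most $C\beta r^{-3}\{1+|\log(\beta r^{-3})|\}$. Here $\beta=O(\rho)$. There is thus a vector $\mathbf Z^0\sim\mathscr N(\mathbf 0,\Omega(\tau^*))$ such that, with probability $1-O(N^{-c})$, the sample is regular and
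$$\sup_{I_N}|\mathbf Z-\mathbf Z^0|\le N^{-c},\qquad|\mathbf Z^0|\le\ell^{3/4}.$$

Let $x'=N^{1/2}(\tau-\tau^*)/v$ range over $[-\ell,\min(\ell,\eta-\ell^{-2})]$. On this range $h_\tau(y)=O(\ell)$. By (A.3), the full sample satisfies
$$N^{1/2}(S-s,\ S'-s')=\mathbf Z^0+\Big(0,\frac1{\tau^*v(\eta-x')}\Big)+O(N^{-c}).$$
It follows that
$$N^{1/2}A(\tau)=c_Nx'+c_N'/(\eta-x')+O(\ell^{3/4}),$$
where $c_N$ and $c_N'$ have positive limits. So $A$ changes sign on the range. Its zero is admissible, and by Lemma 3.2 it gives the estimator.

At this zero, $\mathbf U=BT+O(N^{-c})$ and $T_1=x'+O(\ell^2N^{-1/2})$. Hence $T_1<\eta$ and
$$T+\mathbf a/(\eta-T_1)=B^{-1}\mathbf Z^0+O(N^{-c}).$$
Inverting (6.1), we see that $T$ is within $O(N^{-c})$ of a vector with density $\varphi^\eta$. Now apply (6.2) and the boundary estimate of Step 4 above. □

PROOF OF THEOREM 2.1(i). For $\eta\ge1$, expand $\varphi^\eta$ in powers of $1/\eta$ on $|z|\le\eta/2$, and use (6.2) elsewhere. In $L^1$,
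$$\varphi^\eta=\varphi_\Sigma(1+p_1/\eta+p_2/\eta^2+p_3/\eta^3)+O(\eta^{-4}).\tag{6.3}$$
Each $p_j$ is a polynomial of degree at most $j$, with the parity of $j$, convergent coefficients and $\int p_j\varphi_\Sigma=0$. In the limit, the terms of highest degree are generated by $\exp\{-ax/(\eta-x)\}$. So the cubic part of $p_3$ tends to $-\chi x^3$.

Put $m_j=NE(\eta^{-j};\ Y\text{ large},\ \eta\ge1)$, so that $m_j\le\pi_N$. Let $\Gamma_N$ be the normal law with density proportional to $\varphi_\Sigma\exp(m_1p_1+m_2p_2)$. In $L^1$ this density is $\varphi_\Sigma(1+m_1p_1+m_2p_2)+O(\pi_N^2)$. Define
$$r_\eta=\varphi^\eta-\varphi_\Sigma\{1+(p_1/\eta+p_2/\eta^2)1(\eta\ge1)\},$$
so that $\int|r_\eta|\le C\min(1,\eta_+^{-3})$.

The probabilities of no large observation and of exactly one are $1-\pi_N+O(\pi_N^2)$ and $\pi_N+O(\pi_N^2)$. Proposition 4.1, Lemma 6.1 and (4.2) now give, in the norm $\|\cdot\|$ and for each fixed $K$,
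$$\begin{aligned}\mathscr L(T)-\Gamma_N={}&\varphi_\Sigma\Pi_N+NE(r_\eta;\ Y\text{ large},\ \eta\ge-K)\\&+NE(\mu_Y-\varphi_\Sigma;\ \eta<-K)+o(\delta_N).\end{aligned}\tag{6.4}$$
Every term on the right is $O(\delta_N)$. □

PROOF OF THEOREM 2.1(ii). Put $d_N=N^{1/2}(k-\tau^*)/v$. Then $\eta>d_N$, and the second condition in (2.1) says that $\limsup d_N=+\infty$.

Let $\nu_N(r)=NP(\eta-d_N\le r)$. Since $1-F(x_0-t)$ is regularly varying at $t=0$ with index $\alpha$, for $0<r_N=o(N^{1/2})$ we have
$$\frac{\nu_N(tr_N)}{\nu_N(r_N)}\to t^\alpha\quad(t>0),\qquad\frac{\nu_N(tr_N)}{\nu_N(r_N)}\le Ct^{\alpha+\varepsilon}\quad(t\ge1).\tag{6.5}$$

Suppose $D_N=o(\delta_N)$ along a subsequence. We may assume that $d_N\to d\in[-\infty,\infty]$ and that the conclusion of Lemma 5.1 holds.

*Case 1: $d$ is infinite, or $\alpha=3$.* We first check that $NP(|\eta|\le K)=o(\delta_N)$ for every $K$. For $d=+\infty$ this is obvious. For $d=-\infty$ the quantity is $o(\nu_N(|d_N|))$ by (6.5), and $\nu_N(|d_N|)=NP(\eta\le0)\le C\delta_N$. For finite $d$ and $\alpha=3$ it is $O(\nu_N(1))$, and $\delta_N/\nu_N(1)\to\infty$ because $\int_1^\infty r^{-3}\,d(r^3)=\infty$.

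It follows that $NE(\eta^{-4};\eta\ge1)=o(\delta_N)$. Also, a regular sample containing a point with $\eta<-K$ has $T_1<-K/2$. Taking $K$ large in (6.4) and using (6.3), we find that on each bounded convex set
$$\mathscr L(T)-\Gamma_N=\varphi_\Sigma\{\Pi_N+m_3p_3-NP(\eta\le0)\}+o(\delta_N).\tag{6.6}$$
The polynomial in braces, divided by $\delta_N$, therefore converges to $p$.

Since $\Pi_N$ and $p_3$ are odd and $\int p\varphi=0$, we get $NP(\eta\le0)=o(\delta_N)$. Hence $NE_*\eta^{-3}+m_3\asymp\delta_N$. Since $p$ has no term in $w^3$, Proposition 4.1(a) gives $N^{-1/2}=o(\delta_N)$. By Proposition 4.1(b), the cubic part of the polynomial in braces is then
$$-\chi(NE_*\eta^{-3}+m_3)x^3+o(\delta_N).\tag{6.7}$$
So $\chi=0$, which means $a=3-\sqrt3$ and $k=1/(4-\sqrt3)$.

In particular $\alpha<3$, so $d$ is infinite. If $d=-\infty$, the bound in (6.5) gives $\delta_N\le C\nu_N(|d_N|)=CNP(\eta\le0)$, which we have just excluded. Thus $d=+\infty$, and (2.1) holds.

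*Case 2: $d$ is finite and $\alpha<3$.* By (6.5), $\delta_N\asymp\nu_N(1)$ and $NE(\eta^{-3};\eta>r)\le C\delta_Nr^{-c}$ for $r\ge1$. In particular $\rho=o(\delta_N)$.

Take $K>|d|$, apply (6.4) to the event $T_1>x$, and divide by $\nu_N(1)$. With $\bar\Phi$ the standard normal tail, the limit is
$$\Delta(x)=\alpha\int_d^\infty\Big[\bar\Phi\Big(x+\frac a{\eta-x}\Big)1(\eta>x)-\bar\Phi(x)-\Big\{\frac{c_1(x)}\eta+\frac{c_2(x)}{\eta^2}\Big\}1(\eta\ge1)\Big](\eta-d)^a\,d\eta.$$
Here $c_1,c_2$ are the coefficients in the expansion of the first term in powers of $1/\eta$. Lemma 5.1 requires that $\Delta(x)=O(x^2\bar\Phi(x))$ as $x\to\infty$. We show that this is false.

Substitute $\eta=xr$. The function $t\mapsto\bar\Phi(x+t/x)/\bar\Phi(x)$ converges to $e^{-t}$, with all derivatives, uniformly on bounded intervals. After division by $x^\alpha\bar\Phi(x)$, the integrand is therefore bounded by $Cr^{a-2}$ for $1/x\le r\le2$ and by $Cr^{a-3}$ for $r>2$. The range $r<1/x$ contributes $o(1)$. Since $1<a<2$, dominated convergence gives
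$$\frac{\Delta(x)}{\alpha x^\alpha\bar\Phi(x)}\to\mathscr I=\int_0^\infty\Big\{e^{-a/(r-1)}1(r>1)-1+\frac ar+\frac{a-a^2/2}{r^2}\Big\}r^a\,dr.$$

Thus $\mathscr I$ is the constant term in the expansion of $\int_1^{r_1}e^{-a/(r-1)}r^a\,dr$ in powers of $r_1$ as $r_1\to\infty$. Because $a$ is not an integer, this term is unchanged when the upper limit is replaced by $r_1+1$. The substitution $r=1+1/t$ then yields
$$\mathscr I=\int_0^\infty\{e^{-at}(1+t)^a-1+at^2/2\}\,t^{-a-2}\,dt.$$
The integrand is positive, since
$$e^{-at}(1+t)^a\ge1-a\{t-\log(1+t)\}>1-at^2/2.$$
So $\Delta(x)$ has the exact order $x^\alpha\bar\Phi(x)$, with $\alpha>2$. Case 2 cannot occur, and we have proved that $D_N\asymp\delta_N$ unless (2.1) holds.

Conversely, suppose $\chi=0$ and $d_N\to+\infty$ along a subsequence. Then (6.6) holds uniformly over all convex sets, with $P(\eta\le0)=0$. Also $N^{1/2}\delta_N\to\infty$ by Fatou's lemma, since $\int\omega_k^3\,dG=\infty$. By (6.7), $\mathscr L(T)-\Gamma_N$ is, up to $o(\delta_N)$, the product of $\varphi_\Sigma$ and a linear form with coefficients $O(\delta_N)$. A shift of the mean of $\Gamma_N$ removes this term. Hence $D_N=o(\delta_N)$ along the subsequence. □

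## 7. Comparison with earlier conditions, and an example

Smith's argument rests on the mean of the score at $(1,k)$. Its size is measured by
$$\beta_N=|Eh_k(Y)-1|+|Eh_k'(Y)-1/(1-k)|.$$
The next lemma does not assume that $\lambda_N\to0$.

**LEMMA 7.1.** *We have $\tau_N-k=O(\beta_N)+o(N^{-1/2})$. If $\beta_N=O(N^{-\beta})$ with $0<\beta\le\frac12$, then $\lambda_N=O(N^{1-\gamma})$ whenever $\gamma>0$ and $\gamma k_+<\beta$.*

PROOF. Since $P(kY\ge1)=0$, Lemma 3.1(b) holds with $t_N=k$ for all $s$. So the constant sequence $k$ is admissible for the law of $\min(Y,y_N)$, and for that law $A(k)=O(\beta_N)+o(N^{-1/2})$. Lemma 3.2(a) gives the first assertion. The second is trivial for $k<0$. Otherwise it follows from Lemma 3.1(a), with $t=k$ and a slightly smaller $\beta$. □

PROOF OF COROLLARY 2.3. We use the result of Goldie and Smith (1987) quoted as Proposition 3.1 in Smith (1987). Under SR, if $\int_1^\infty|f(t)|t^\varepsilon\,dt<\infty$ for some $\varepsilon>0$, then
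$$\int_1^\infty f(t)\frac{L(tx)}{L(x)}\,dt=\int_1^\infty f(t)\,dt+O(\psi(x)).\tag{7.1}$$

(a) With $t=1+y/\alpha$, we have $P(Y>y)=t^{-\alpha}L(tu_N)/L(u_N)$. Integration by parts and (7.1) show that the means and covariances of $h_k,h_k',h_k''$ are within $O(N^{-1/2})$ of their values under $G$. Their derivatives in $\tau$ are bounded near $k$. Hence $(\sigma_N^*,k_N^*)$ and $\Sigma_N^*$ are within $O(N^{-1/2})$ of $(1,k)$ and $M^{-1}$.

By Theorem 2.2, the law in question is within $O(N^{-1/2})$ of $\mathscr N(\mathbf m_N,M^{-1})$. This gives the upper bound, and also the lower bound $c|\mathbf m_N-\mathbf m|-CN^{-1/2}$. Combine the latter with $D_N\ge cN^{-1/2}$.

(b) Put $x=1/(x_0-u_N)$ and $t=1/(1-ky)$, so that $P(Y>y)=t^{-\alpha}L(tx)/L(x)$. By (7.1), $\beta_N=O(N^{-1/2})$. Lemma 7.1 gives $\lambda_N\to0$. If $\alpha>3$ it gives $\lambda_N=o(N^{-1/2})$, which settles that case.

The lemma also gives $\tau_N-k=O(N^{-1/2})$. This excludes (2.1) and shows that
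$$\delta_N\asymp N^{-1/2}\int_{N^{-1/2}}^\infty r^{-4}P(1/Y-k\le r)\,dr.$$
For $2^j\le CN^{1/2}$ we have
$$|\log\{L(2^jx)/L(x)\}|\le C\sum_{i<j}\psi(2^ix)\le C2^{j/2}\psi(x)\to0.$$
By monotonicity of $F$, $P(1/Y-k\le r)\asymp r^\alpha$ uniformly for $N^{-1/2}\le r\le1$. Evaluating the integral gives the stated orders.

(c) Here $h_0(y)=y$ and $h_0'(y)=y^2/2$. So $\lambda_N$ is negligible by Lemma 7.1, and Theorem 2.1 applies. □

EXAMPLE. Let $F$ be standard normal and write $u=u_N$. We claim that
$$D_N\asymp N^{-1/2}+Ne^{-3u^2/2}\qquad\text{whenever }Ne^{-3u^2/2}\to0.\tag{7.2}$$
Take $\theta_N=1/u$ and $\varepsilon=u^{-2}$. Then $Y$ has density proportional to $\exp(-y-\varepsilon y^2/2)$. Its first three moments are $1-2\varepsilon+O(\varepsilon^2)$, $2-10\varepsilon+O(\varepsilon^2)$ and $6+O(\varepsilon)$. Also $P\{Y>u^2+O(1)\}\asymp e^{-3u^2/2}$.

If $N\le u^8$, then $\beta_N=O(N^{-1/4})$, and both $\lambda_N$ and $Ne^{-3u^2/2}$ are negligible. If $N>u^8$, Lemma 3.1(b) applies to the law of $\min(Y,y_N)$ for $\tau\le\varepsilon+K\varepsilon^2$, with any fixed $K$. Taylor expansion at $\tau=0$ gives
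$$A(\tau)=\tau-\varepsilon+O(\varepsilon^2),\qquad|\tau-\varepsilon|\le K\varepsilon^2,$$
with a constant which does not depend on $K$. For large $K$ there is a change of sign, so $1/\tau_N=u^2+O(1)$ by Lemma 3.2. Thus $\lambda_N\asymp Ne^{-3u^2/2}$, and (7.2) follows from Theorem 2.1.

In terms of the total sample size $n=N/\{1-F(u)\}$, the second term in (7.2) has order $N^4n^{-3}\{\log(n/N)\}^{3/2}$. The rate $N^{-1/2}$ therefore persists until $N$ is about $n^{2/3}$, apart from logarithmic factors. Asymptotic normality holds for all $N=o\{n^{3/4}(\log n)^{-3/8}\}$. Smith's conditions for this distribution require $N=O\{(\log n)^4\}$.

## 8. Concluding remarks

The lower bounds apply to every nonrandom choice of mean and covariance matrix. For example, with $\alpha=\frac52$ in Corollary 2.3(b), no such bias correction or variance adjustment brings the error below order $N^{-1/4}$. This is so even when the excesses are exactly generalised Pareto.

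When $F$ is continuous, our results apply conditionally to a threshold which is an intermediate order statistic. We have not treated $k\ge\frac12$, or thresholds for which $\lambda_N$ does not tend to zero. In the exceptional case (2.1), the three sources of skewness in (4.9) cancel, and we have not determined the order of what remains.

## APPENDIX

**Elementary formulas.** For $\tau y<1$,
$$h_\tau^{(j)}(y)=j!\int_0^yz^j(1-\tau z)^{-j-1}\,dz,\qquad j\ge0.\tag{A.1}$$
These functions are positive and increasing in both $\tau$ and $y$. Write $\omega=\omega_\tau(y)=\int_0^y(1-\tau z)^{-2}\,dz$. Then
$$\begin{gathered}h\le y\{1+\log(1+|\tau|\omega)\},\qquad h^{(j)}\le j!\,y\,\omega^j\quad(j\ge1),\\ h^{(j)}\le j!\,|\tau|^{-j-1}\log(1+|\tau|y)\quad(\tau<0).\end{gathered}\tag{A.2}$$
Differentiating $\tau h=-\log(1-\tau y)$ gives
$$\tau h'+h=\omega,\qquad\tau h''+2h'=\omega^2,\qquad\tau h'''+3h''=2\omega^3.\tag{A.3}$$

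Now let $Y$ have law $G$, and take $(\tau,\sigma)=(k,1)$. Then $h$ is a unit exponential variable, and $h'=(e^{kh}-1-kh)/k^2$, read as $h^2/2$ when $k=0$. A nonzero linear combination of $h$ and $h'$ is a nonconstant analytic function of $h$, and so has a continuous law. Direct integration gives
$$\begin{gathered}Eh'=R=\frac1{1-k},\qquad Eh''=\frac4{(1-k)(1-2k)},\\ R_\tau=\frac1{(1-k)^2},\qquad R_\sigma=\frac{2-k}{(1-k)^2},\qquad Eh''-R_\tau-R_\sigma Eh'=\frac1{(1-k)v^2},\end{gathered}\tag{A.4}$$
$$\operatorname{var}h=1,\qquad\operatorname{cov}(h,h')=R_\sigma,\qquad\operatorname{var}(h'-R_\sigma h)=\frac1{(1-k)^2v^2}.\tag{A.5}$$
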